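\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CWTM}{CWTM}
\DeclareMathOperator{\Inf}{Inf}

\title{Which Convex Losses Force Affine Aggregation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many guarantees in convex learning require the aggregated gradient field to be monotone.
Boudou, Le Bars, Gupta and Bellet proved that a rule which ensures this for all convex losses is positively affine, and asked which restrictions on the losses remove the obstruction.
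We settle this question for every class of convex losses defined by a convex cone of Hessians, with no regularity assumption on the rule.
A non-affine rule preserves monotonicity if and only if there are non-zero vectors $a,b$ such that $(b^\top Hb)\,aa^\top\preceq H$ for every admissible Hessian $H$.
As a result, four explicit Hessians force positive affineness in every dimension $d\ge2$, and three never do when $d\ge3$.
We further show that a robust idempotent rule preserves monotonicity if and only if the losses are separable in some basis.
Finally, for losses of condition number at most $\kappa$, the smallest possible influence of an input of size $R$ grows as $R^\alpha$, where $\alpha=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. A softened clipping rule attains this bound, including its constant.
\end{abstract}

\section{Introduction}

A first-order learning algorithm combines the gradients of several losses $\ell_1,\dots,\ell_n:\R^d\to\R$, attached to samples or to clients, into one direction.
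Given an aggregation rule $F:(\R^d)^n\to\R^d$ and a step size $\gamma>0$, it iterates
\[
\theta_{t+1}=\theta_t-\gamma\F(\theta_t),\qquad \F(\theta):=F(\nabla\ell_1(\theta),\dots,\nabla\ell_n(\theta)).
\]
Standard analyses of convergence \citep{BC} and of algorithmic stability \citep{HRS} need $\F$ to be \emph{monotone},
\[
\ip{\F(\theta)-\F(\omega)}{\theta-\omega}\ge0\qquad\text{for all }\theta,\omega\in\R^d,
\]
or even \emph{co-coercive}, meaning that the left side is at least $c\|\F(\theta)-\F(\omega)\|^2$ for some $c>0$.
Averaging the gradients of convex losses gives a monotone operator.
Privacy and robustness, however, call for non-affine rules such as per-sample clipping \citep{Abadi} or the coordinate-wise trimmed mean, $\CWTM$ \citep{Yin}.

\citet[Theorem 1]{BLGB} showed that, for $d\ge2$, the operator $\F$ is monotone for all convex losses only if $F$ is \emph{positively affine}, that is, $F(g_1,\dots,g_n)=\sum_i\alpha_ig_i+C$ with $\alpha_i\ge0$.
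Their proof uses rank-one Hessians in every direction.
They also showed that $\CWTM$ preserves monotonicity for coordinate-wise separable losses, and left open which structural assumptions are needed for such exceptions.

\paragraph{Main result.}
We fix an arbitrary set $\cH$ of positive semidefinite matrices and consider the losses whose Hessians lie in the convex cone generated by $\cH$.
Section~\ref{sec:main} determines exactly when the impossibility holds for this class.

\begin{mdframed}
\textbf{Theorem~\ref{thm:main} (informal)}
\emph{Some non-affine rule preserves monotonicity if and only if there are $a,b\neq0$ such that $(b^\top Hb)\,aa^\top\preceq H$ for all $H\in\cH$.}
\end{mdframed}

\noindent
The criterion does not depend on $n$, and the rule is not assumed continuous or even measurable.
When no such pair exists, the theorem also lists all rules that preserve monotonicity.
We develop this classification in three directions.

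\paragraph{Direction I: Four Hessians suffice (cf.\ Section~\ref{sec:four}).}
The full conclusion of \citet{BLGB} follows from testing the rule on linear losses and on quadratics with one of four fixed Hessians.
The number four is optimal for $d\ge3$.
For $d\ge5$, the cone generated by these Hessians contains no matrix of rank one, so excluding rank-one Hessians does not remove the obstruction.

\paragraph{Direction II: Robustness requires separability (cf.\ Section~\ref{sec:robust}).}
Many classes admit non-affine rules, but few admit robust ones.
If one linear change of parameters diagonalizes all the Hessians, then $\CWTM$ in those coordinates preserves monotonicity.
In every other case, a single input has polynomially growing influence on any idempotent rule that preserves monotonicity.
The separable example of \citet{BLGB} is therefore the only one of its kind, up to a change of basis.

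\paragraph{Direction III: Optimal clipping (cf.\ Section~\ref{sec:clip}).}
For Hessians of condition number at most $\kappa$, we find the exact minimum of this influence and a rule that attains it.
Its exponent increases from $0$ to $1$ as $\kappa$ goes from $1$ to $\infty$, so the optimal rule interpolates between ordinary clipping and the mean.

\section{A Rank-One Criterion Decides Whether Aggregation Must Be Affine}\label{sec:main}

Throughout, $d\ge2$, the norm $\|\cdot\|$ is Euclidean, and $\cH$ is a non-empty set of symmetric positive semidefinite $d\times d$ matrices.
Let $K$ be the set of finite non-negative combinations of elements of $\cH$.
Let $\cL(\cH)$ be the set of $C^2$ functions whose Hessian belongs to $K$ at every point; it contains the linear functions.
We say that $F$ \emph{preserves monotonicity on $\cH$} if $\F$ is monotone for all $\ell_1,\dots,\ell_n\in\cL(\cH)$.

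A \emph{slice} of $F$ is a map $\R^d\to\R^d$ obtained by freezing all inputs but one.
A map $f:\R^d\to\R^d$ is \emph{$\cH$-monotone} if
\begin{equation}\label{eq:M}
\ip{f(x+Hv)-f(x)}{v}\ge0\qquad\text{for all }x,v\in\R^d\text{ and }H\in\cH.
\end{equation}

\begin{lemma}\label{lem:slice}
An $\cH$-monotone map satisfies \eqref{eq:M} for all $H\in K$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ preserves monotonicity on $\cH$.
\item[(b)] $\F$ is monotone whenever one loss is $\frac12\ip{H\theta}{\theta}+\ip{x}{\theta}$, with $H\in\cH$ and $x\in\R^d$, and the others are linear.
\item[(c)] Every slice of $F$ is $\cH$-monotone.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $v$ by $tv$ extends \eqref{eq:M} from $H$ to $tH$ for $t>0$.
Adding \eqref{eq:M} for $H$ at $x$ and for $H'$ at $x+Hv$ gives it for $H+H'$. This proves the first claim.

Clearly (a) implies (b). In (b) we have $\F(\theta)=f(x+H\theta)$ for an arbitrary slice $f$, which gives (c).
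Assume (c) and let $\ell_i\in\cL(\cH)$. Then $\nabla\ell_i(\omega+v)=\nabla\ell_i(\omega)+H_iv$, where $H_i=\int_0^1\nabla^2\ell_i(\omega+tv)\,dt$.
We have $H_i\in K$, since a finite-dimensional convex set contains the mean of any integrable distribution on it.
Changing the inputs one at a time and summing \eqref{eq:M} gives $\ip{\F(\omega+v)-\F(\omega)}{v}\ge0$.
\end{proof}

Our results thus apply to any family of losses between the test family in (b) and $\cL(\cH)$. Define
\begin{align*}
\cD&:=\{D\in\R^{d\times d}:\ \ip{DHv}{v}\ge0\text{ for all }H\in\cH,\ v\in\R^d\},\\
\cA&:=\{A\in\R^{d\times d}:\ \text{there is }c>0\text{ such that }AHA^\top\preceq c^2H\text{ for all }H\in\cH\}.
\end{align*}
The cone $\cD$ is the solution set of the algebraic condition in \citet[Section 4]{BLGB}.
Membership in $\cA$ says that $A^\top$ is uniformly bounded for the seminorms $v\mapsto\ip{Hv}{v}^{1/2}$.
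Hence $\cA$ is an algebra containing $I$. By the Cauchy--Schwarz inequality, each $A\in\cA$ satisfies
\begin{equation}\label{eq:CS}
|\ip{AHv}{v}|=|\ip{Hv}{A^\top v}|\le c\,\ip{Hv}{v}\qquad(H\in K,\ v\in\R^d).
\end{equation}
A \emph{flexible pair} for $\cH$ is a pair of non-zero vectors $a,b\in\R^d$ such that
\[
(b^\top Hb)\,aa^\top\preceq H\qquad\text{for all }H\in\cH.
\]
This says that $ab^\top\in\cA$ with $c=1$. So a flexible pair exists exactly when $\cA$ contains a matrix of rank one.
If $e$ is a common unit eigenvector of $\cH$, then $(e,e)$ is a flexible pair.
Finally, we call $F$ \emph{idempotent} if $F(g,\dots,g)=g$ for all $g$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(i)] If $\cH$ has a flexible pair, then some non-affine rule preserves monotonicity on $\cH$. It can be chosen smooth, Lipschitz, permutation-invariant and, if $n\ge2$, idempotent.
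\item[(ii)] If $\cH$ has no flexible pair, then $F$ preserves monotonicity on $\cH$ if and only if
\[
F(g_1,\dots,g_n)=\sum_{i=1}^nD_ig_i+C\qquad\text{with }D_1,\dots,D_n\in\cD,\ C\in\R^d.
\]
The arithmetic mean is the only such rule that is permutation-invariant and idempotent.
\item[(iii)] All rules that preserve monotonicity on $\cH$ are positively affine if and only if $\cA=\R I$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (i). Let $(a,b)$ be a flexible pair, $\phi(t)=\sqrt{1+t^2}-1$ and $\bar g=\frac1n\sum_ig_i$. Set
\begin{equation}\label{eq:example}
F(g_1,\dots,g_n)=\bar g+\frac{a}{4n}\sum_{i=1}^n\phi\big(\ip{b}{g_i-s\bar g}\big),
\end{equation}
where $s=0$ if $n=1$ and $s=1$ otherwise.
Since $\phi$ is $1$-Lipschitz, moving one input by $Hv$ changes the sum by at most $2|\ip{b}{Hv}|$.
By \eqref{eq:CS} with $A=ab^\top$, every slice $f$ satisfies, for $H\in K$,
\begin{equation}\label{eq:margin}
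\ip{f(x+Hv)-f(x)}{v}\ge\frac1n\ip{Hv}{v}-\frac1{2n}|\ip{a}{v}\ip{b}{Hv}|\ge\frac1{2n}\ip{Hv}{v}.
\end{equation}
The rule is not affine, because $t\mapsto\ip{F(tb,0,\dots,0)}{a}$ is strictly convex. Its other properties are immediate.

In (ii), the listed rules preserve monotonicity by Lemma~\ref{lem:slice}.
For the converse, assume that there is no flexible pair and that $F$ preserves monotonicity on $\cH$. We proceed in four steps.
Step 1 normalizes $\cH$, and Step 2 places the admissible Jacobians in the algebra $\cA$.
Step 3 uses the algebra structure to pass to a resolvent, to which a Liouville theorem applies.
Step 4 rules out interactions between the inputs.

\paragraph{Step 1.} We may assume that $I\in K$.
For an invertible matrix $S$, consider the substitution
\begin{equation}\label{eq:congr}
\cH\mapsto S\cH S^\top,\qquad F\mapsto SF(S^{-1}\,\cdot\,,\dots,S^{-1}\,\cdot\,).
\end{equation}
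It preserves \eqref{eq:M}, since $\tilde f=Sf(S^{-1}\,\cdot\,)$ satisfies
\[
\ip{\tilde f(x+SHS^\top v)-\tilde f(x)}{v}=\ip{f(S^{-1}x+HS^\top v)-f(S^{-1}x)}{S^\top v}.
\]
It also preserves affineness and idempotence, and it maps flexible pairs $(a,b)$ bijectively to flexible pairs $(Sa,S^{-\top}b)$.
The matrices of $\cH$ have no common non-zero kernel vector, as it would be a common eigenvector.
So a finite sum $H_0$ of them is positive definite, and we take $S=H_0^{-1/2}$.
From now on, every $\cH$-monotone map is monotone.

\paragraph{Step 2.} We prove that $\cD\subset\cA$ whenever $K$ contains a positive definite matrix $H_0$.
Let $D\in\cD$ and let $H\in K$ be positive definite.
Write $X:=H^{-1/2}DH^{1/2}=P+N$, with $P$ symmetric and $N$ skew-symmetric.
For $v=H^{-1/2}w$ we have $\ip{Xw}{w}=\ip{DHv}{v}\ge0$.
Thus $P\succeq0$, and its Frobenius norm satisfies $\|P\|_{\rm F}\le\tr P=\tr D$.
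Moreover, $\tr(D^2)=\tr(X^2)=\|P\|_{\rm F}^2-\|N\|_{\rm F}^2$. Therefore
\[
\|X\|_{\rm F}^2=2\|P\|_{\rm F}^2-\tr(D^2)\le2(\tr D)^2-\tr(D^2)\le c^2
\]
for a constant $c>0$ that does not depend on $H$.
Hence $XX^\top\preceq c^2I$, that is, $DHD^\top\preceq c^2H$.
For an arbitrary $H\in\cH$, apply this to $H+\varepsilon H_0$ and let $\varepsilon\to0$.

\paragraph{Step 3.} We prove that every $\cH$-monotone map $f$ is affine.
Suppose first that $f$ is smooth.
Replacing $v$ by $tv$ in \eqref{eq:M} and letting $t\downarrow0$ shows that the Jacobian $\nabla f(x)$ lies in $\cD$, hence in $\cA$.

Let $T(x)=x+f(x)$. By monotonicity, $\|T(x)-T(y)\|\ge\|x-y\|$.
So $T$ is injective, its image is closed, and its Jacobian is invertible everywhere.
Its image is then also open, and $T$ is a diffeomorphism of $\R^d$.
The resolvent $J=T^{-1}$ is $1$-Lipschitz, and
\[
\nabla J(T(x))=(I+\nabla f(x))^{-1}\in\cA,
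\]
because the inverse of a matrix is a polynomial in that matrix.
The linear space $\cA$ contains no matrix of rank one.
By the classical Liouville theorem recalled in Lemma~\ref{lem:liouville}, $J$ is affine, and hence so is $f$.

A general $\cH$-monotone map is monotone, so by Lemma~\ref{lem:mono} its mollifications $f_\varepsilon$ are well defined.
They are smooth, and they are $\cH$-monotone because \eqref{eq:M} is stable under translation and averaging.
Thus each $f_\varepsilon$ is affine, and Lemma~\ref{lem:mono} shows that $f$ is affine.

\paragraph{Step 4.} We prove that $F$ is jointly affine.
By Step 3, $F$ is affine in each input separately, so it is a polynomial.
Freeze all inputs but two, denoted $x$ and $y$. Then $F=B(x,y)+Lx+L'y+C'$, with $B$ bilinear and $L,L'$ linear.
It suffices to show that $B=0$, since all second derivatives of $F$ then vanish.

For $H\in K$, condition \eqref{eq:M} in the input $x$ reads $\ip{B(Hv,y)+LHv}{v}\ge0$.
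A linear function of $y$ that is bounded below is zero, so $\ip{B(Hv,y)}{v}=0$.
Polarizing this identity in $v$, first for $H$ and then for $I$, gives
\[
\ip{B(Hx,y)}{z}=-\ip{B(Hz,y)}{x}=\ip{B(x,y)}{Hz}.
\]
Thus $B(Hx,y)=HB(x,y)$. In the same way, $B(x,Hy)=HB(x,y)$. For $H,H'\in\cH$, it follows that
\[
HH'B(x,y)=B(Hx,H'y)=H'HB(x,y).
\]
The span $U$ of the values of $B$ is therefore invariant under $\cH$, and the restrictions of $\cH$ to $U$ are commuting symmetric operators.
If $U\neq\{0\}$, they have a common eigenvector, which gives a flexible pair. Hence $B=0$.

So $F=\sum_iD_ig_i+C$, also in the original coordinates, and \eqref{eq:M} says that $D_i\in\cD$.
Permutation invariance makes the $D_i$ equal, and idempotence then gives $C=0$ and $D_i=I/n$. This proves (ii).

For (iii), suppose that $\cA=\R I$. As $d\ge2$, there is no flexible pair, so $K$ contains a positive definite matrix.
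Step 2 gives $\cD=\R_+I$, and (ii) concludes.
Conversely, if $A\in\cA$ is not scalar, then $cI+A\in\cD$ by \eqref{eq:CS}.
The rule $(cI+A)\bar g$ then preserves monotonicity and is not positively affine.
\end{proof}

\begin{remark}
Step 4 does not follow from Step 3 alone.
For $d=3$ and $\cH=\{I\}$, the cross product $F(g_1,g_2)=g_1\times g_2$ preserves monotonicity and has affine slices, but it is not affine.
\end{remark}

The same criterion governs co-coercivity.

\begin{corollary}
Let $L>0$. Some non-affine rule makes $\F$ co-coercive for all $L$-smooth losses in $\cL(\cH)$ if and only if $\cH$ has a flexible pair.
\end{corollary}
\begin{proof}
The slices of such a rule satisfy \eqref{eq:M} for a small positive multiple of each $H\in\cH$, and hence for $H$. So Theorem~\ref{thm:main}(ii) gives a flexible pair.
Conversely, let $\Lambda$ be the Lipschitz constant of the rule \eqref{eq:example}.
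In the notation of Lemma~\ref{lem:slice}, we have $0\preceq H_i\preceq LI$, and \eqref{eq:margin} yields
\[
\|\F(\omega+v)-\F(\omega)\|^2\le\Lambda^2\sum_i\|H_iv\|^2\le\Lambda^2L\sum_i\ip{H_iv}{v}\le2n\Lambda^2L\,\ip{\F(\omega+v)-\F(\omega)}{v}.\qedhere
\]
\end{proof}

Appendix~\ref{app:ext} gives the corresponding criterion for Lipschitz rules when the set of Hessians is not a cone and linear losses may be excluded.

\section{Consequences for Restricted Learning Problems}

We first ask how small a class of losses can be while still forcing positive affineness.
We then determine the classes that allow robust aggregation.

\subsection{Consequences for the Number of Hessians}\label{sec:four}

Let $\cH_4$ consist of the symmetric matrices of the four quadratic forms
\[
\sum_{j\text{ odd}}\theta_j^2,\qquad\sum_{j\text{ even}}\theta_j^2,\qquad
\sum_{j<d,\ j\text{ odd}}(\theta_{j+1}-\theta_j)^2,\qquad\sum_{j<d,\ j\text{ even}}(\theta_{j+1}-\theta_j)^2 .
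\]
Every non-zero matrix in the cone they generate has rank at least $\lfloor(d-1)/2\rfloor$.

\begin{corollary}\label{cor:four}
Let $d\ge2$. Suppose that $\F$ is monotone whenever one loss is a quadratic with Hessian in $\cH_4$ and the others are linear. Then $F$ is positively affine.
For $d\ge3$, no set of at most three positive semidefinite Hessians has this property.
\end{corollary}
\begin{proof}
When $\cH$ is finite, $A\in\cA$ if and only if $A^\top$ leaves $\ker H$ invariant for each $H\in\cH$.
Invariance of a subspace of dimension $r$ imposes $r(d-r)\le d^2/4$ linear conditions.
Three Hessians therefore leave $\dim\cA\ge d^2/4$, which exceeds $1$ for $d\ge3$.
Lemma~\ref{lem:slice} and Theorem~\ref{thm:main}(iii) give the second claim.

For the first claim, we show that a matrix $T$ leaving the four kernels invariant is scalar.
Let $E_k$ be the span of the standard basis vectors $e_1,\dots,e_k$, and put $e_0=0$ and $E_0=\{0\}$.
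Suppose that $E_k$ is invariant for some $0\le k<d$. Two of the four kernels are
\begin{align*}
N&=\{\theta:\theta_j=\theta_{j+1}\text{ for all }1\le j<d\text{ with }j\equiv k\bmod2\},\\
N'&=\{\theta:\theta_j=0\text{ for all }1\le j\le d\text{ with }j\equiv k\bmod2\}.
\end{align*}
A vector of $(E_k+N)\cap N'$ vanishes in all coordinates $j\ge k+2$.
This subspace contains $e_{k+1}$, because $e_k+e_{k+1}\in N$.
Hence $E_{k+1}=E_k+\big((E_k+N)\cap N'\big)$ is invariant, and by induction $T$ is upper triangular.
Reversing the order of the coordinates permutes the four forms, so $T$ is also lower triangular.
Finally, $T(e_k+e_{k+1})\in N$ for $1\le k<d$ shows that consecutive diagonal entries are equal.
\end{proof}

Corollary~\ref{cor:four} contains the impossibility theorem of \citet{BLGB}, whose hypothesis is monotonicity for all convex losses.

\subsection{Consequences for Robust Aggregation}\label{sec:robust}

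The \emph{influence} of an input through a slice $f$ is
\[
\Inf_f(R):=\sup_{\|x\|\le R}\|f(x)-f(0)\|.
\]
We call a rule \emph{robust} if each of its slices is bounded.
This only asks that one corrupted input cannot send the output to infinity, and the bound may depend on the other inputs.
For $n\ge3$ and $1\le t<n/2$, the rule $\CWTM$ discards the $t$ smallest and the $t$ largest values in each coordinate and averages the rest. It is robust and idempotent.

We call $\cH$ \emph{separable} if there is an invertible matrix $S$ such that $SHS^\top$ is diagonal for all $H\in\cH$.
Equivalently, the substitution $\theta=S^\top\eta$ makes every loss in $\cL(\cH)$ a sum of univariate functions of the coordinates of $\eta$.

\begin{theorem}\label{thm:robust}
Let $n\ge3$. Some robust idempotent rule preserves monotonicity on $\cH$ if and only if $\cH$ is separable. More precisely:
\begin{enumerate}
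\item[(i)] If all matrices in $S\cH S^\top$ are diagonal, then $S^{-1}\CWTM(Sg_1,\dots,Sg_n)$ is such a rule.
\item[(ii)] If $\cH$ is not separable, there is $\alpha>0$, depending only on $\cH$, such that every idempotent rule that preserves monotonicity on $\cH$ has a slice $f$ with
$\liminf_{R\to\infty}R^{-\alpha}\Inf_f(R)>0$.
\end{enumerate}
\end{theorem}

Part (i) is the positive result of \citet[Section 4]{BLGB} in a general basis. The new statement is (ii), which excludes even logarithmic influence.
The proof, given in Appendix~\ref{app:robust}, shows that the Hessians must commute along the range of any bounded $\cH$-monotone map.

\paragraph{Example: pairwise interactions.}
Given a graph on $\{1,\dots,d\}$, let $\cH$ be the set of positive semidefinite matrices whose off-diagonal entries vanish outside the edges.
It contains each $e_ke_k^\top$, and $(e_k+e_l)(e_k+e_l)^\top$ for each edge $kl$.
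So a matrix of $\cA$ is diagonal and constant on connected components.
Every such matrix belongs to $\cA$, since the Hessians are block diagonal along the components. By Theorems~\ref{thm:main} and~\ref{thm:robust}:
\begin{itemize}
\item positive affineness is forced if and only if the graph is connected;
\item a non-affine rule exists if and only if the graph has an isolated vertex;
\item for $n\ge3$, a robust idempotent rule exists if and only if the graph has no edge.
\end{itemize}

\section{Optimal Clipping for Well-Conditioned Losses---A Positive Result}\label{sec:clip}

For $1<\kappa<\infty$, let $\cH^{(\kappa)}$ be the set of positive definite matrices with $\lambda_{\max}\le\kappa\lambda_{\min}$.
Each loss is then well conditioned, but different losses may have different scales.
This class is not separable, so robustness is impossible. We determine how close to it a rule can come. Set
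\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\alpha=q^2,\qquad\delta=\frac{2q}{1+q^2}=\frac{\kappa-1}{\kappa+1}.
\]
For a threshold $\tau>0$, define \emph{power clipping} by
\[
F_\tau(g_1,\dots,g_n)=\frac1n\sum_{i=1}^nc_\tau(g_i),\qquad
c_\tau(g)=\begin{cases}g&\text{if }\|g\|\le\tau,\\ (\tau/\|g\|)^{1-\alpha}\,g&\text{if }\|g\|>\tau.\end{cases}
\]

\begin{theorem}\label{thm:clip}
Let $d\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(i)] A rule preserves monotonicity on $\cH^{(\kappa)}$ if and only if each slice $f$ satisfies
\begin{equation}\label{eq:delta}
\ip{f(x)-f(y)}{x-y}\ge\delta\,\|f(x)-f(y)\|\,\|x-y\|\qquad(x,y\in\R^d).
\end{equation}
\item[(ii)] Every non-constant slice of such a rule has $\liminf_{R\to\infty}R^{-\alpha}\Inf_f(R)>0$.
If the rule equals the mean whenever all inputs have norm at most $\tau$, then each slice whose frozen inputs have norm at most $\tau$ satisfies
\begin{equation}\label{eq:sharp}
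\Inf_f(R)\ge\frac\tau n\Big(\frac R\tau\Big)^{\alpha}\qquad\text{for all }R\ge\tau.
\end{equation}
\item[(iii)] Power clipping preserves monotonicity on $\cH^{(\kappa)}$ and attains equality in \eqref{eq:sharp} for all $R\ge\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Kantorovich inequality: a symmetric positive definite matrix $M$ of condition number at most $k$ satisfies
\begin{equation}\label{eq:kant}
\ip{Mv}{v}\ge\frac{2\sqrt k}{k+1}\,\|Mv\|\,\|v\|.
\end{equation}

\paragraph{Step 1.} We prove (i).
Let $\psi=2\arctan q$, so that $\cos\psi=2\sqrt\kappa/(\kappa+1)$ and $\sin\psi=\delta$.
By \eqref{eq:kant}, the angle between $v\ne0$ and $Hv$ is at most $\psi$ for $H\in\cH^{(\kappa)}$.

Conversely, let $u,w$ be orthonormal and $0\le t\le q$.
Consider the symmetric matrix $H$ with eigenvalue $\frac{1-t}{1+t}$ on $u+w$, eigenvalue $\frac{1+t}{1-t}$ on $u-w$, and eigenvalue $1$ on $\{u,w\}^\perp$.
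It belongs to $\cH^{(\kappa)}$, and
\begin{equation}\label{eq:turn}
H(u+tw)=u-tw.
\end{equation}
Up to positive factors, any two non-zero vectors at angle at most $\psi$ have the form $u\pm tw$.
So \eqref{eq:M} says that $\ip{f(x+y)-f(x)}{v}\ge0$ for all $y\neq0$ and all $v$ within angle $\psi$ of $y$.
The dual of a circular cone of half-angle $\psi$ is the circular cone of half-angle $\pi/2-\psi$ with the same axis. This gives \eqref{eq:delta}.

\paragraph{Step 2.} We prove (ii).
First let $f$ be smooth and $\cH^{(\kappa)}$-monotone, so that each Jacobian $D$ of $f$ lies in $\cD$.
By \eqref{eq:turn}, $\ip{D(u-qw)}{u+qw}\ge0$ for orthonormal $u,w$.
Adding the same inequality for $-w$ gives $\ip{Du}{u}\ge\alpha\ip{Dw}{w}$.
Summing over an orthonormal basis of $u^\perp$ yields
\begin{equation}\label{eq:trace}
\tr D-\ip{Du}{u}\le\frac{d-1}{\alpha}\ip{Du}{u}.
\end{equation}
Let $\sigma$ be the uniform probability measure on the unit sphere, and let $m(r)=\int\ip{f(ru)}{u}\,d\sigma(u)$.
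Adding a constant to $f$ does not change $m$. We have
\[
m'(r)=\int\ip{\nabla f(ru)u}{u}\,d\sigma(u),\qquad m'(r)+\frac{d-1}{r}\,m(r)=\int\tr\nabla f(ru)\,d\sigma(u).
\]
The second identity is obtained by differentiating in $r$ the divergence theorem on the ball of radius $r$.
Integrating \eqref{eq:trace} gives $rm'(r)\ge\alpha m(r)$. Hence $r^{-\alpha}m(r)$ is non-decreasing.

For a general slice $f$, apply this to the mollification $f_\varepsilon$ of Lemma~\ref{lem:mono}, and denote the resulting function by $m_\varepsilon$.
Since $\|f_\varepsilon-f(0)\|\le\Inf_f(R)$ on the ball of radius $R-\varepsilon$, we get
\[
\Inf_f(R)\ge m_\varepsilon(R-\varepsilon)\ge\Big(\frac{R-\varepsilon}{r}\Big)^\alpha m_\varepsilon(r)\qquad(0<r\le R-\varepsilon).
\]
If $f$ is not constant, then some $f_\varepsilon$ is not constant.
Applying \eqref{eq:delta} to $f_\varepsilon$ with $y=0$ shows that $m_\varepsilon(r)>0$ for some $r$, which proves the first claim.
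For the second claim, $f(x)=f(0)+x/n$ when $\|x\|\le\tau$, so $m_\varepsilon(\tau-\varepsilon)=(\tau-\varepsilon)/n$.
Take $r=\tau-\varepsilon$ and let $\varepsilon\to0$.

\paragraph{Step 3.} We prove (iii).
The map $c_\tau$ is Lipschitz. Its Jacobian is $I$ for $\|g\|<\tau$, and a positive multiple of $I-(1-\alpha)gg^\top/\|g\|^2$ for $\|g\|>\tau$.
By \eqref{eq:kant} with $k=q^{-2}$, each of these matrices maps a vector $z$ into the closed convex cone $\{p:\ip{p}{z}\ge\delta\|p\|\|z\|\}$.
A segment from $y$ to $x=y+z$ meets the sphere $\|g\|=\tau$ in at most two points, so integrating along it gives \eqref{eq:delta}.
Finally, $\|c_\tau(g)\|$ increases with $\|g\|$ and equals $\tau(R/\tau)^\alpha$ when $\|g\|=R\ge\tau$.
\end{proof}

For example, when $\kappa=9$, the influence of a large gradient can be reduced from order $R$ to order $R^{1/4}$ without losing monotonicity, and no further.

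\section{Connections with Related Work}

\paragraph{Monotone aggregation.}
The closest work is \citet{BLGB}.
From it we take the problem, the use of linear losses to isolate a slice, the Jacobian condition defining $\cD$, and the separable example.
For a restricted class, that paper proposes to derive necessary conditions on the rule by solving the Jacobian condition.
Theorems~\ref{thm:main} and~\ref{thm:robust} decide, for every cone of Hessians, whether a non-affine rule and whether a robust rule exists.
\citet{Song} show that clipping retains convexity for generalized linear models.
This is consistent with our results, because their losses are not closed under adding linear functions.

\paragraph{Rigidity and matrix algebras.}
The absence of rank-one matrices is the classical ellipticity condition for linear differential inclusions \citep{Muller,Lorent}, and the resolvent of a monotone map goes back to \citet{Minty}.
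The inclusion $\cD\subset\cA$ is what allows us to combine the two without a growth assumption on the rule.
Algebras defined by uniformly bounded conjugates were studied by \citet{Deddens}.
The commutation identity in Step 4 of Theorem~\ref{thm:main} is the standard argument that the centroid of a bilinear map acts commutatively on its image.
Families of subspaces left invariant only by scalars are called transitive.
It is known that the smallest such family has four members in finite dimension at least three \citep{LL}; see also \citet{GP}.
What is new in Corollary~\ref{cor:four} is that such a family constrains arbitrary nonlinear rules.

\paragraph{Quasiconformal maps.}
Maps satisfying \eqref{eq:delta} are known as $\delta$-monotone.
\citet{Kovalev} proved that the non-constant ones are quasiconformal and that radial power maps are examples; see also \citet{KMW}.
The sharp bound on their linear dilatation, recalled by \citet[Section 2]{MM}, equals our $1/\alpha$.
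Thus, once Theorem~\ref{thm:clip}(i) is known, $\alpha$ is the exponent that quasiconformal distortion theory suggests. Our direct argument also gives the exact constant.
Proving positivity of a product of operators by adding their angles is due to \citet{Gustafson}.

\paragraph{Social choice.}
Theorem~\ref{thm:robust} has an analogue in voting, where coordinate-wise medians are strategy-proof for separable quadratic preferences, while non-separable preferences lead to dictatorship \citep{BJ}.
The axiom there is different, and we do not use that result.

\section{Discussion}

Cones of convex losses fall into three regimes.
Without a flexible pair, only affine rules preserve monotonicity.
With a flexible pair but without separability, non-affine rules exist, yet every idempotent one lets some input have polynomially growing influence.
With separability, a trimmed mean is both robust and monotone.

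The classification has limits. First, it concerns monotonicity, and a rule that loses monotonicity may still converge.
Second, the exponent in Theorem~\ref{thm:robust} comes from a compactness argument, and we have computed its best value only for $\cH^{(\kappa)}$.
Third, the lower bounds on influence use the fact that the losses may have different scales.
If all Hessians lie between common bounds $\mu I$ and $LI$, then for $\CWTM$ the map $\F(\theta)-\mu\theta$ is $\sqrt d\,(L-\mu)$-Lipschitz.
In that case $\F$ is monotone as soon as $L/\mu\le1+1/\sqrt d$.
For such non-conic classes, Appendix~\ref{app:ext} decides whether non-affine Lipschitz rules exist, but we do not classify the robust ones.

\appendix

\section{Two Standard Lemmas}

Fix a smooth probability density $\rho$ supported in the unit ball. Write $f_\varepsilon=f*\rho_\varepsilon$, where $\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$.

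\begin{lemma}\label{lem:mono}
Let $f:\R^d\to\R^d$ be monotone and let $Y=\{\pm2\sqrt d\,e_k:1\le k\le d\}$. Then
\begin{equation}\label{eq:cage}
\sup_{\|x\|\le1}\|f(x)\|\le(2\sqrt d+1)\max_{y\in Y}\|f(y)\|.
\end{equation}
The map $f$ is locally bounded and Lebesgue measurable. If every $f_\varepsilon$ is affine (respectively constant), then so is $f$.
\end{lemma}
\begin{proof}
Given $\|x\|\le1$, choose $y\in Y$ with $\ip{f(x)}{y}\ge2\|f(x)\|$.
Then $\|f(x)\|\le\ip{f(x)}{y-x}\le\ip{f(y)}{y-x}$, which gives \eqref{eq:cage}. Local boundedness follows by rescaling.
A monotone map on $\R^d$ is differentiable, hence continuous, almost everywhere \citep[Theorem 3.2]{AA}. So $f$ is measurable, and $f_\varepsilon\to f$ in $L^1_{\rm loc}$.

If all $f_\varepsilon$ are affine (respectively constant), then $f$ equals an affine (respectively constant) map $\varphi$ almost everywhere.
Fix $x$. The inequality $\ip{\varphi(y)-f(x)}{y-x}\ge0$ holds for almost every $y$, hence for every $y$.
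Taking $y=x+tv$ and $t\downarrow0$ gives $\ip{\varphi(x)-f(x)}{v}\ge0$ for all $v$. Thus $f(x)=\varphi(x)$.
\end{proof}

\begin{lemma}\label{lem:liouville}
Let $V\subset\R^{d\times N}$ be a linear space containing no matrix of rank one.
If $J:\R^N\to\R^d$ is Lipschitz and $\nabla J\in V$ almost everywhere, then $J$ is affine.
\end{lemma}
\begin{proof}
We give the usual Fourier argument \citep{Muller}.
Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $Q(\xi)$ be the real matrix of the linear map $a\mapsto\Pi(a\xi^\top)$.
The map $J$ is a tempered distribution with $\Pi\nabla J=0$, so $Q(\xi)\widehat J=0$.
For $\xi\neq0$ the matrix $Q(\xi)$ is injective, and it has the smooth left inverse $(Q^\top Q)^{-1}Q^\top$.
Hence $\widehat J$ is supported at the origin, and $J$ is a polynomial. A Lipschitz polynomial is affine.
\end{proof}

\section{Extension of Theorem~\ref{thm:main}}\label{app:ext}

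Here all $n$ losses are quadratics with Hessians in $\cH$ itself. Unless $0\in\cH$, it is no longer possible to freeze an input.

\begin{theorem}\label{thm:ext}
Let $n\ge2$. Some non-affine Lipschitz rule makes $\F$ monotone for all quadratic losses with Hessians in $\cH$ if and only if there are $a,b\neq0$ such that
\begin{equation}\label{eq:ext}
|\ip{a}{v}\ip{b}{(H-H')v}|\le\ip{(H+H')v}{v}\qquad(H,H'\in\cH,\ v\in\R^d).
\end{equation}
\end{theorem}
\begin{proof}
Under \eqref{eq:ext}, take $F=\sum_ig_i+a\,|\ip{b}{g_1-g_2}|$.
Moving each $g_i$ by $H_iv$ changes $\ip{F}{v}$ by at least $\sum_i\ip{H_iv}{v}-|\ip{a}{v}\ip{b}{(H_1-H_2)v}|\ge0$.

Now suppose that no pair satisfies \eqref{eq:ext}, and let $F$ be a Lipschitz rule with the stated monotonicity property.
The matrices of $\cH$ have no common non-zero kernel vector $b$, so $\cD\subset\cA$ by Step 2 of Theorem~\ref{thm:main}.
Let $V$ be the linear space of block matrices $(D_1,\dots,D_n)\in\R^{d\times nd}$ for which there is $c>0$ with
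\begin{equation}\label{eq:V}
\Big|\sum_i\ip{D_iH_iv}{v}\Big|\le c\sum_i\ip{H_iv}{v}\qquad(H_1,\dots,H_n\in\cH,\ v\in\R^d).
\end{equation}
Where $F$ is differentiable, its Jacobian $(D_1,\dots,D_n)$ satisfies $\sum_i\ip{D_iH_iv}{v}\ge0$ for all $H_i\in\cH$.
Taking the $H_i$ equal shows that $D:=\sum_iD_i\in\cD\subset\cA$.
Summing over the cyclic shifts of $(H_1,\dots,H_n)$ and using \eqref{eq:CS}, we obtain
\[
0\le\sum_i\ip{D_iH_iv}{v}\le\sum_j\ip{DH_jv}{v}\le c\sum_j\ip{H_jv}{v}.
\]
Thus $\nabla F\in V$ almost everywhere.

Suppose that $V$ contains a non-zero matrix $(ab_1^\top,\dots,ab_n^\top)$.
If $b:=\sum_ib_i\neq0$, taking the $H_i$ equal in \eqref{eq:V} gives $|\ip{a}{v}\ip{b}{Hv}|\le cn\ip{Hv}{v}$.
By the triangle inequality, $(a,b/(cn))$ satisfies \eqref{eq:ext}.
If $\sum_ib_i=0$, pick $b_k\neq0$, and take $H_k=H$ and $H_i=H'$ for $i\neq k$ in \eqref{eq:V}. Then $(a,b_k/(cn))$ satisfies \eqref{eq:ext}.
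Both cases are excluded, so $F$ is affine by Lemma~\ref{lem:liouville}.
\end{proof}

\section{Deferred Proof of Section~\ref{sec:robust}}\label{app:robust}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The substitution \eqref{eq:congr} preserves separability, idempotence, robustness and the growth condition in (ii). We use it freely.

For (i), assume that all matrices of $\cH$ are diagonal.
A slice of $\CWTM$ has the form $f(x)=(f_k(x_k))_{k\le d}$, with each $f_k$ bounded and non-decreasing.
Each term of $\sum_k\big(f_k(x_k+H_{kk}v_k)-f_k(x_k)\big)v_k$ is then non-negative, which is \eqref{eq:M}.

We prove (ii) in three steps.

\paragraph{Step 1.} We may assume that $I\in K$ and that $\cH$ has no common eigenvector.
Choose $H_0\in K$ of maximal rank.
Then $\ker H_0\subset\ker H$ for all $H\in\cH$, since otherwise $H_0+H$ would have larger rank.
By \eqref{eq:congr}, we may assume that $H_0$ is an orthogonal projection.

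Let $Z$ be the span of the common eigenvectors of $\cH$. It contains $\ker H_0$.
Both $Z$ and $W=Z^\perp$ are invariant under $\cH$, and the matrices of $\cH$ commute on $Z$.
As $\cH$ is not separable, $W\neq\{0\}$.
On $W$, the matrix $H_0$ is the identity and $\cH$ has no common eigenvector.

Let $P$ be the orthogonal projection onto $W$.
The rule $PF$, restricted to $W^n$, is idempotent, and its slices satisfy \eqref{eq:M} on $W$.
Their influence is at most that of the corresponding slices of $F$. So we may replace $\R^d$ by $W$.

\paragraph{Step 2.} We prove that every bounded $\cH$-monotone map $f$ is constant.
Let $h(v)=\sup_y\ip{f(y)}{v}$, which is convex and Lipschitz.
Fix $x$, and let $p$ be a limit point of $f(tx)$ as $t\to\infty$.
For a positive definite $H\in K$, condition \eqref{eq:M} at the point $y$ with $v=H^{-1}(tx-y)$ gives
\[
\ip{f(tx)-f(y)}{H^{-1}(tx-y)}\ge0 .
\]
Dividing by $t$ and passing to the limit, we get $\ip{p-f(y)}{H^{-1}x}\ge0$ for all $y$.
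Since $p$ lies in the closure of the range of $f$, it is a subgradient of $h$ at $H^{-1}x$.
The same $p$ works for every such $H$, including $I$.
Hence $\nabla h(H^{-1}x)=\nabla h(x)$ for almost every $x$.

The invertible matrices $G$ with $(\nabla h)\circ G=\nabla h$ almost everywhere form a group.
We have just shown that it contains every positive definite $H\in K$.
For $G$ in this group, $\nabla(h\circ G)=G^\top\nabla h$ almost everywhere.
Let $\varphi$ be a smooth, compactly supported function and $M=\int h\,\nabla^2\varphi$.
Integration by parts gives
\[
\int(h\circ G)\,\nabla^2\varphi=-G^\top\!\int\nabla h\,(\nabla\varphi)^\top=G^\top M.
\]
So both $M$ and $G^\top M$ are symmetric.
Taking $G=H$ and then $G=H'H$, for positive definite $H,H'\in K$, we find
\[
HM=MH,\qquad HH'M=MH'H=H'HM.
\]
Applying these identities to $I+H$ and $I+H'$ extends them to all $H,H'\in\cH$.
The range of $M$ is thus invariant under $\cH$, and the matrices of $\cH$ commute on it.
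As there is no common eigenvector, $M=0$.

This holds for every $\varphi$, so $h$ is affine. Since $h(0)=0$, it is linear.
Then $\sup_y\ip{f(y)}{v}=h(v)=-h(-v)=\inf_y\ip{f(y)}{v}$ for all $v$, and $f$ is constant.

\paragraph{Step 3.} We prove that there is an integer $\Lambda\ge2$, depending only on $\cH$, such that
\begin{equation}\label{eq:double}
\Inf_f(\Lambda r)\ge2\Inf_f(r)\qquad\text{for all $\cH$-monotone $f$ and all }r>0.
\end{equation}
Otherwise, for each integer $k\ge2$ there are an $\cH$-monotone map $f_k$ and $r_k>0$ with $\Inf_{f_k}(kr_k)<2\Inf_{f_k}(r_k)$.
The right side is then positive, and it is finite by Lemma~\ref{lem:mono}.
Condition \eqref{eq:M} is preserved by adding constants and by positive rescalings of the argument and of the value.
So we may assume that
\[
f_k(0)=0,\qquad\Inf_{f_k}(1)=1,\qquad\Inf_{f_k}(k)<2.
\]
Let $f$ be the pointwise limit of $(f_k)$ along a non-principal ultrafilter.
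It is $\cH$-monotone, it is bounded by $2$, and $f(0)=0$. By Step 2, $f=0$.
But \eqref{eq:cage} gives $\max_{y\in Y}\|f_k(y)\|\ge1/(2\sqrt d+1)$ for every $k$.
As $Y$ is finite, this bound passes to the limit, which is a contradiction. This proves \eqref{eq:double}.

An idempotent rule is not constant, so it has a non-constant slice $f$. Choose $r$ with $\Inf_f(r)>0$.
Iterating \eqref{eq:double} gives
\[
\Inf_f(R)\ge\tfrac12\,(R/r)^{\alpha}\,\Inf_f(r)\qquad\text{for all }R\ge r,\quad\text{where }\alpha=\frac{\log2}{\log\Lambda}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{Abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \emph{ACM CCS}, 2016.

\bibitem[Alberti and Ambrosio(1999)]{AA}
G.~Alberti and L.~Ambrosio.
A geometrical approach to monotone functions in $\R^n$. \emph{Mathematische Zeitschrift}, 230, 1999.

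\bibitem[Bauschke and Combettes(2011)]{BC}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem[Border and Jordan(1983)]{BJ}
K.~C. Border and J.~S. Jordan.
Straightforward elections, unanimity and phantom voters. \emph{Review of Economic Studies}, 50, 1983.

\bibitem[Boudou et~al.(2026)]{BLGB}
T.~Boudou, B.~Le~Bars, N.~Gupta, and A.~Bellet.
Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

\bibitem[Deddens(1978)]{Deddens}
J.~A. Deddens.
Another description of nest algebras. In \emph{Hilbert Space Operators}, Lecture Notes in Mathematics 693. Springer, 1978.

\bibitem[Gelfand and Ponomarev(1972)]{GP}
I.~M. Gelfand and V.~A. Ponomarev.
Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. In \emph{Hilbert Space Operators and Operator Algebras}. North-Holland, 1972.

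\bibitem[Gustafson(1968)]{Gustafson}
K.~Gustafson.
The angle of an operator and positive operator products. \emph{Bulletin of the AMS}, 74, 1968.

\bibitem[Hardt et~al.(2016)]{HRS}
M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Kovalev(2007)]{Kovalev}
L.~V. Kovalev.
Quasiconformal geometry of monotone mappings. \emph{Journal of the London Mathematical Society}, 75, 2007.

\bibitem[Kovalev et~al.(2006)]{KMW}
L.~V. Kovalev, D.~Maldonado, and J.-M. Wu.
Doubling measures, monotonicity, and quasiconformality. arXiv:math/0611110, 2006.

\bibitem[Lambrou and Longstaff(2002)]{LL}
M.~S. Lambrou and W.~E. Longstaff.
Small transitive families of subspaces in finite dimensions. \emph{Linear Algebra and its Applications}, 357, 2002.

\bibitem[Lorent(2012)]{Lorent}
A.~Lorent.
Differential inclusions, non-absolutely convergent integrals and the first theorem of complex analysis. arXiv:1208.4659, 2012.

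\bibitem[Marino and Mosconi(2023)]{MM}
G.~Marino and S.~Mosconi.
Lipschitz regularity for solutions of a general class of elliptic equations. arXiv:2304.00657, 2023.

\bibitem[Minty(1962)]{Minty}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29, 1962.

\bibitem[M\"uller(1999)]{Muller}
S.~M\"uller.
Variational models for microstructure and phase transitions. In \emph{Calculus of Variations and Geometric Evolution Problems}, Lecture Notes in Mathematics 1713. Springer, 1999.

\bibitem[Song et~al.(2021)]{Song}
S.~Song, T.~Steinke, O.~Thakkar, and A.~Thakurta.
Evading the curse of dimensionality in unconstrained private GLMs. In \emph{AISTATS}, 2021.

\bibitem[Yin et~al.(2018)]{Yin}
D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett.
Byzantine-robust distributed learning: Towards optimal statistical rates. In \emph{ICML}, 2018.

\end{thebibliography}

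\end{document}
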